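# Inductive Inference Is Harder Than Deduction in Well-Ordering Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order logic has a universal inductive inference machine. It is shown that for well-ordering logic and least fixed-point logic no such machine exists even with an oracle for the valid sentences. There is a single sentence whose truth-value can be detected in all countable structures, but by no scientist computable from that oracle. For recursive first-order background theories the exact bound is found: the least level of Gödel's hierarchy containing a solution to every solvable problem in these logics is the closure ordinal of monotone $\Pi^1_2$ induction. For second-order logic with finite background theories, the existence of a universal machine with a validity oracle is independent of ZFC, if ZFC is consistent.

## 1 Introduction

A scientist who must decide a hypothesis from data has two tasks. One is to work out what follows from what. The other is to choose a conjecture when nothing decisive follows. Osherson, Stob & Weinstein (1989), cited below as OSW, showed that in first-order logic the second task reduces to the first. Their machine runs a theorem prover, and it converges to the truth-value of a sentence in the countable models of a theory whenever any scientist does. They also showed that second-order logic has no such machine. For a strengthened notion of universality, neither does any regular logic with the Löwenheim-Skolem property that effectively and properly extends first-order logic.

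These negative results do not refute the reduction. In the problems used to prove them, the background theory already settles the hypothesis. A constant scientist succeeds, and the machine fails only because it cannot carry out the deduction. One might therefore hope to extend the positive theorem to stronger logics by giving the machine an oracle for validity.

The present paper shows that this fails for the logic of the well-ordering quantifier, and measures the failure. Section 2 defines the paradigm. Section 3 proves matching upper and lower bounds for recursive first-order background theories. The lower bound needs no background theory at all. Section 4 deduces that a validity oracle is insufficient, even when deduction is iterated along a given recursive well-ordering. Section 5 admits stronger background theories and proves the independence result for second-order logic.

The closest earlier work is of two kinds. In learning theory, Bazhenov & San Mauro (2021) show that the halting problem suffices to learn any learnable finite family of computable structures, and that some oracle may be needed. In descriptive set theory, the separation theorem of Louveau (1980) implies that a validity oracle does suffice for weak second-order logic (Example (3) below). Kechris, Marker & Sami (1989) study $\Pi^1_1$ sets that are Borel. Carl, Schlicht & Welch (2022) determine the supremum of the constructible levels of countable $\Pi^1_1$ sets, assuming $\omega_1^L=\omega_1$. In particular, it is known that such sets can have members that are not $\Delta^1_2$. Our main step is to determine, in ZFC, the corresponding bound for *scattered* sets, and to show that the same bound governs detection. We know of no earlier result to this effect.

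The idea is as follows. An oracle can say whether a proposed conjecture is safe, given the cases already disposed of. Disposing of every case may take a transfinite sequence of such queries, each mentioning all the earlier answers. This process gives the upper bound. Now run it with imperfect oracles, which know only the refutations of bounded rank. The possible runs form a scattered set, and membership in a scattered set can be detected from data. From any scientist who detects it one can recover every run, including the correct one. This gives the lower bound.

## 2 Paradigm

Fix a recursive vocabulary that includes $0,s,+,\cdot,<$, a unary predicate $U$, and a constant $c$. Structures are countable. A logic supplies a set of sentences and an isomorphism-invariant satisfaction relation.

We follow OSW. A *basic* formula is an atomic formula or a negated one, and SEQ is the set of finite sequences of basic formulas. An *environment for* $\mathcal S$ is an $\omega$-sequence listing the basic formulas true in $\mathcal S$ under some assignment of the variables onto $|\mathcal S|$. It determines $\mathcal S$ up to isomorphism. The *answer* to $\theta$ on an environment for $\mathcal S$ is $t$ if $\mathcal S\models\theta$, and $f$ otherwise. A *scientist* is a partial function from SEQ to $\{t,f\}$.

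(1) DEFINITION: A *problem* is a pair $(T,\theta)$ consisting of a set of sentences and a sentence. Scientist $\Psi$ *solves* $(T,\theta)$ just in case for every environment $e$ for a model of $T$, $\Psi(e{\restriction}n)$ is the answer to $\theta$ on $e$ for all but finitely many $n$.

Thus $(T,\theta)$ is solvable iff $\theta$ is detectable, in the sense of OSW, in the countable models of $T$. Let $\mathrm{VAL}(\mathcal L)$ be the set of sentences of $\mathcal L$ true in all countable structures.

(2) DEFINITION: *Deduction suffices for* $\mathcal L$ just in case there is an oracle machine $M$ such that $\lambda\sigma.M^{\mathrm{VAL}(\mathcal L)}(T,\theta,\sigma)$ solves $(T,\theta)$ whenever $(T,\theta)$ is a solvable problem of $\mathcal L$ with $T$ finite.

(3) EXAMPLE: Deduction suffices for first-order logic, by Theorem 8 of OSW. It also suffices for weak second-order logic. There the environments for models of $T$ with answer $t$, and those with answer $f$, form two $\Sigma^1_1$ sets. A solution separates each from the other by an $F_\sigma$ set. Louveau (1980) proves that $\Sigma^1_1$ sets so separated are separated by a set that is $\Sigma^0_2$ in a hyperarithmetical parameter. Two such sets yield a hyperarithmetical solution, which follows the first $\Sigma^0_2$ witness not yet refuted. The validities are $\Pi^1_1$-complete, so the oracle can find an index for such a solution and run it.

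(4) DEFINITION: A logic is $\Delta^1_2$ just in case its sentences form a recursive set and the relation "$e$ is an environment for a model of $\theta$" is $\Delta^1_2$.

(5) EXAMPLE: *Well-ordering logic* $\mathcal L^W$ adds to first-order logic the formulas $Wxy\,\varphi$, asserting that the relation defined by $\varphi$ strictly well-orders its field. It is regular and has the Löwenheim-Skolem property (see Ebbinghaus, 1985). Least fixed-point logic also has the Löwenheim-Skolem property (Flum, 1999), and it expresses $W$. So for both logics VAL is ordinary validity. Both are $\Delta^1_2$, by effective induction on formulas. At the fixed-point step, membership means both "appears in a well-ordered sequence of stages" and "belongs to every set closed under the operator."

A *real* is a subset of $\omega$, viewed as a point of Cantor space. Relations on $\omega$ and graphs of scientists are coded as reals. The recursive join is written $x\oplus y$. A *well-ordering* $r$ is one of a subset of $\omega$, and $|r|$ is its order type. The levels of Gödel's constructible hierarchy are denoted $L_\alpha$. All pointclasses are lightface. We use the following classical results (see Moschovakis, 2009; Sacks, 1990; Jech, 2003).

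(6) FACTS:

(a) For every $\Pi^1_1$ relation $P(\bar x)$ there are linear orderings $<_{\bar x}$, uniformly recursive in $\bar x$, such that $P(\bar x)$ iff $<_{\bar x}$ is a well-ordering.

(b) (Kondô) Every $\Pi^1_1$ relation between reals includes the $\Pi^1_1$ graph of a function with the same domain. The same holds for $\Sigma^1_2$. Every nonempty $\Sigma^1_2(x)$ set has a member that is $\Delta^1_2$ in $x$.

(c) (Harrison) Every member of a countable $\Sigma^1_1(x)$ set of reals is hyperarithmetical in $x$.

(d) (Mansfield, Solovay) Every member of a countable $\Sigma^1_2$ set of reals is constructible, and so belongs to $L_{\omega_1}$.

(e) The relation "$r$ is a well-ordering and $x\in L_{|r|}$" is $\Sigma^1_2$. When it holds, $x$ is hyperarithmetical in $r$.

By (6)a, a $\Sigma^1_2$ relation $R(\bar x)$ can be written "for some $w$, $<_{\bar x,w}$ is a well-ordering." For $\tau<\omega_1$, let $R_\tau(\bar x)$ assert that for some $w$, $<_{\bar x,w}$ embeds into $\tau$. Then:

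(7) The relations $R_\tau$ increase with $\tau$, and their union is $R$. A single $\Sigma^1_1$ formula in $r,\bar x$ expresses $R_{|r|}(\bar x)$ for all well-orderings $r$.

## 3 An exact bound on scientists

(8) DEFINITION: Let $\Gamma$ be a monotone operator on subsets of $\omega$. Put $\Gamma^{<\alpha}=\bigcup_{\beta<\alpha}\Gamma^\beta$ and $\Gamma^\alpha=\Gamma(\Gamma^{<\alpha})$. Let $|\Gamma|$ be the least $\alpha$ with $\Gamma^\alpha=\Gamma^{<\alpha}$. The *closure ordinal of monotone $\Pi^1_2$ induction*, denoted $\pi$, is the supremum of $|\Gamma|$ over all monotone $\Gamma$ for which the relation $n\in\Gamma(Z)$ is $\Pi^1_2$.

For background on such inductions see Harrington & Kechris (1976) and Hachtman (2015).

(9) THEOREM:

(a) For every real $x\in L_\pi$ there is $\theta\in\mathcal L^W$ such that $(\emptyset,\theta)$ is solvable and $x$ is hyperarithmetical in every solution.

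(b) Let $T$ be a recursive set of first-order sentences, and let $\theta$ be a sentence of a $\Delta^1_2$ logic. If $(T,\theta)$ is solvable then it has a solution in $L_\pi$.

The theorem follows at once from three lemmas about the following class of reals.

(10) DEFINITION: A set of reals is *scattered* just in case each of its nonempty subsets has an isolated point. SC is the set of reals $x$ such that, for some $w$, $x\oplus w$ belongs to a scattered $\Sigma^1_2$ set.

(11) LEMMA: For every $x\in\mathrm{SC}$ there is $\theta\in\mathcal L^W$ such that $(\emptyset,\theta)$ is solvable and $x$ is hyperarithmetical in every solution.

(12) LEMMA: Every solvable problem of the kind in (9)b has a solution in SC.

(13) LEMMA: SC is the set of reals in $L_\pi$.

We begin with an observation used throughout.

(14) If $D$ is scattered and $E_d$ is scattered for each $d\in D$, then $\{y\oplus d\mid d\in D,\ y\in E_d\}$ is scattered.

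To find an isolated point in a nonempty subset, first isolate one $d$ among its right halves, and then one $y$ among the left halves that accompany $d$.

(15) LEMMA: If $x\in\mathrm{SC}$ and $y$ is $\Delta^1_2$ in $x$, then $y\in\mathrm{SC}$.

PROOF: Let $d=x\oplus w$ belong to the scattered $\Sigma^1_2$ set $D$. Since $y$ is $\Delta^1_2$ in $d$, there is a $\Sigma^1_2$ relation $R$ such that $R(d,y')$ iff $y'=y$. By (6)b we may assume that $R$ is the graph of a partial function. Then $\{y'\oplus d'\mid d'\in D,\ R(d',y')\}$ is $\Sigma^1_2$, is scattered by (14), and contains $y\oplus d$. ■

To prove Lemma (11) we turn sets of reals into sentences. Let $A$ be the universal first-order sentence asserting that $<$ is a strict linear ordering, that $\neg\,x<0$, that $x<sy\leftrightarrow(x<y\vee x=y)$, and that $+$ and $\cdot$ satisfy their recursion equations. Let $\underline n$ be the $n$th numeral, and put $y(\mathcal S)=\{n\mid\mathcal S\models U(\underline n)\}$.

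Call a set $P$ of reals *guessable* just in case there is a function $h$ from binary strings to $\{t,f\}$ such that $h(y{\restriction}n)$ stabilizes to $t$ for $y\in P$ and to $f$ for $y\notin P$.

(16) LEMMA: For every $\Pi^1_1$ set $P$ of reals there is $\theta_P\in\mathcal L^W$ such that:

(a) $\mathcal S\models\theta_P$ iff $\mathcal S\models A$ and $y(\mathcal S)\in P$;

(b) if $P$ is guessable then $(\emptyset,\theta_P)$ is solvable;

(c) $P$ is $\Delta^0_2$ in every solution of $(\emptyset,\theta_P)$.

PROOF: In a model of $A$ the numerals denote an initial segment isomorphic to the standard model of arithmetic. This segment is defined by
$$\mathrm{std}(z)\;=\;Wxy\,(y<x\wedge x<z).$$
Indeed, a standard element has finitely many predecessors. The predecessors of any other element include all the standard ones, among which none is greatest.

The ordering $<_y$ given by (6)a for $P$ is defined in the standard model, with $U$ interpreted as $y$, by a first-order formula $\varphi(u,v)$. Restrict the quantifiers and free variables of $\varphi$ to std, obtaining $\varphi^*$. Then $\theta_P=A\wedge Wuv\,\varphi^*$ satisfies (a).

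For (b), let $h$ guess $P$. Given $\sigma$, answer $f$ if the formulas in $\sigma$ entail $\neg A$. Otherwise let $n$ be least such that neither $U(\underline n)$ nor its negation occurs in $\sigma$. Answer $h(u)$, where $u$ records what $\sigma$ says about $U(\underline k)$ for $k<n$.

If $\mathcal S\not\models A$, a finite part of any environment for $\mathcal S$ entails $\neg A$, because $A$ is universal and every element is named by a variable. If $\mathcal S\models A$, no finite part does, and the strings $u$ are initial segments of $y(\mathcal S)$ whose lengths tend to infinity. In both cases the conjectures stabilize correctly.

For (c), expand the standard model by interpreting $U$ as $y$ and the remaining symbols trivially. This structure has an environment $e_y$ uniformly recursive in $y$. If $\Psi$ is a solution, then $y\in P$ iff $\Psi$ stabilizes to $t$ on $e_y$, and $y\notin P$ iff it stabilizes to $f$. Both conditions are $\Sigma^0_2$ in $\Psi$. ■

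PROOF OF LEMMA (11): Let $x\oplus w$ belong to the scattered $\Sigma^1_2$ set $D$. Write $D$ as the projection of a $\Pi^1_1$ relation and apply (6)b. This gives a $\Pi^1_1$ set $P=\{z_d\oplus d\mid d\in D\}$, with one $z_d$ for each $d$. By (14), $P$ is scattered. Some member of $P$ computes $x$.

We verify the classical fact that a scattered set is countable and guessable. Remove isolated points from $P$ one at a time. This lists $P$ as $(p_\xi)_{\xi<\lambda}$, with strings $u_\xi\subset p_\xi$ such that no $p_\eta$ with $\eta>\xi$ extends $u_\xi$. The $u_\xi$ are distinct, so $P$ is countable. Put $h(u)=t$ iff $u_\xi\subseteq u\subset p_\xi$ for some $\xi$. Clearly $h$ stabilizes to $t$ on members of $P$.

Suppose conversely that $h(y{\restriction}n)=t$ for infinitely many $n$, with witnesses $\xi(n)$. If $n<n'$ are two of these, then $p_{\xi(n')}$ extends $u_{\xi(n)}$, so $\xi(n')\le\xi(n)$. Hence $\xi(n)$ is eventually some fixed $\xi$, and $y=p_\xi\in P$.

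By (16)b, $(\emptyset,\theta_P)$ is solvable. By (16)c and (6)c, every member of $P$ is hyperarithmetical in every solution. Hence so is $x$. ■

Lemmas (12) and (13) both rest on an analysis of the construction by which Zermelo (1904) obtained a well-ordering from a choice function.

(17) DEFINITION: A *rule* is a relation $C(Z,n)$ such that for every real $Z\ne\omega$ there is $n\notin Z$ with $C(Z,n)$. Let $\mu(Z)$ be the least such $n$. List $\omega$ by transfinite recursion, applying $\mu$ at each step to the set already listed. The resulting well-ordering is denoted $\prec_C$. It is the unique well-ordering $\prec$ of $\omega$ with $\mu(\{m\mid m\prec n\})=n$ for all $n$.

(18) LEMMA: If $C$ is a $\Pi^1_2$ rule then ${\prec_C}\in\mathrm{SC}$.

PROOF: Let $R$ be the negation of $C$, with approximations $R_\tau$ as in (7). The negation of $R_\tau$ is also a rule. Let $\mu_\tau$ and $\prec_\tau$ be its choice function and its well-ordering. For each $Z\neq\omega$:

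(19) $\mu_\tau(Z)$ is nondecreasing in $\tau$, is at most $\mu(Z)$, and equals $\mu(Z)$ for all large $\tau<\omega_1$.

Let $E=\{\prec_\tau\mid\tau<\omega_1\}$. It suffices to show that $E$ contains $\prec_C$, is $\Sigma^1_2$, and is scattered.

For large $\tau$, $\mu_\tau$ agrees with $\mu$ on the countably many sets $\{m\mid m\prec_C n\}$. Hence ${\prec_C}\in E$.

Given $\prec$, write $Z_n=\{m\mid m\prec n\}$. Then ${\prec}\in E$ iff $\prec$ well-orders $\omega$ and there is a well-ordering $r$ such that for all $n$,
$$\neg R_{|r|}(Z_n,n)\quad\text{and}\quad(\forall m<n)\,\big(m\in Z_n\vee R_{|r|}(Z_n,m)\big).$$
By (7) this condition is $\Sigma^1_2$.

Now take a nonempty subset of $E$, and let $\tau$ be least such that $\prec_\tau$ belongs to it. Suppose that $\prec_\tau$ is not isolated in the subset. Then it is the limit of orderings ${\prec_{\tau_k}}\neq{\prec_\tau}$ with $\tau_k>\tau$. Passing to a subsequence, we may assume $\tau_0\le\tau_1\le\cdots$. Put
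$$Z_n=\{m\mid m\prec_\tau n\},\qquad N_k=\{n\mid\mu_{\tau_k}(Z_n)\ne n\}.$$
Each $N_k$ is nonempty, by the uniqueness in (17). Since $\mu_\tau(Z_n)=n$, (19) gives $N_k\subseteq N_{k+1}$. So the $\prec_\tau$-least member of $N_k$ is eventually some fixed $n$. By (19) again, the numbers $\mu_{\tau_k}(Z_n)$ are nondecreasing and bounded. They are therefore eventually some fixed $m\ne n$, with $m\notin Z_n$.

For large $k$, the listings $\prec_\tau$ and $\prec_{\tau_k}$ agree until $Z_n$ has been listed. The first continues with $n$ and the second with $m$. Thus $n\prec_\tau m$, whereas $m\prec_{\tau_k}n$ for all large $k$. This contradicts convergence. ■

The next proof combines Hausdorff's method of transfinite exhaustion with the category form of the locking-sequence argument (Blum & Blum, 1975; Lemma 24 of OSW).

PROOF OF LEMMA (12): Let $\Psi$ solve $(T,\theta)$. Let ENV be the set of environments for models of $T$, regarded as a subset of $\omega^\omega$. Since $T$ is recursive and first-order, ENV is $\Sigma^1_1$. So it is the projection of a $\Pi^0_1$ set $Y\subseteq\omega^\omega\times\omega^\omega$.

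Recursively list all pairs $(O_i,v_i)$ consisting of a basic open subset of $\omega^\omega\times\omega^\omega$ and a truth-value. For $Z\subseteq\omega$ put
$$Y(Z)=Y\setminus\bigcup_{j\in Z}O_j,\qquad F(Z,i)=\{e{\restriction}n\mid (e,w)\in Y(Z)\cap O_i,\ n\in\omega\}.$$
Say that $e$ *follows* a set $F$ if all its initial segments lie in $F$. Define:

(20) $C(Z,i)$ iff the answer to $\theta$ is $v_i$ on every $e\in\mathrm{ENV}$ that follows $F(Z,i)$.

The condition that $e$ belong to ENV and follow $F(Z,i)$ is $\Sigma^1_1$, and the answer is $\Delta^1_2$. So $C$ is $\Pi^1_2$.

We claim that $C$ is a rule. Let $Z\neq\omega$. If $Y(Z)$ is empty, then $C(Z,i)$ holds for all $i$. Otherwise $Y(Z)$ is a nonempty closed set covered by the countably many closed sets
$$K_{v,k}=\{(e,w)\mid\Psi(e{\restriction}n)=v\text{ for all }n\ge k\}.$$
By the Baire category theorem there are $i$ and $k$ with $\emptyset\neq Y(Z)\cap O_i\subseteq K_{v_i,k}$. Nonemptiness gives $i\notin Z$. The inclusion shows that $\Psi(\sigma)=v_i$ for all $\sigma\in F(Z,i)$ of length at least $k$. So $\Psi$ stabilizes to $v_i$ on any $e$ that follows $F(Z,i)$. Since $\Psi$ is a solution, $C(Z,i)$ holds. This proves the claim.

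Put $Z_i=\{j\mid j\prec_C i\}$ and $F_i=F(Z_i,i)$. Let $\Phi(\sigma)=v_i$ for the numerically least $i$ with $\sigma\in F_i$, and let $\Phi(\sigma)=f$ if there is none. Then $\Phi$ is $\Delta^1_2$ in $\prec_C$. By Lemmas (18) and (15), $\Phi\in\mathrm{SC}$.

To see that $\Phi$ is a solution, let $e\in\mathrm{ENV}$ and choose $w$ with $(e,w)\in Y$. If $j$ is $\prec_C$-least with $(e,w)\in O_j$, then $(e,w)\in Y(Z_j)\cap O_j$, so $e$ follows $F_j$. Let $i$ be numerically least such that $e$ follows $F_i$. Each of $F_0,\dots,F_{i-1}$ is closed under initial segments, so it omits all long initial segments of $e$. Hence $\Phi$ stabilizes to $v_i$ on $e$. Since $C(Z_i,i)$ holds, $v_i$ is the answer. ■

PROOF OF LEMMA (13): We first show:

(21) (a) For every $\alpha<\pi$ there is a well-ordering $r\in\mathrm{SC}$ with $|r|>\alpha$.

(b) Every well-ordering $r\in\mathrm{SC}$ has $|r|<\pi$.

For (a), choose a monotone $\Pi^1_2$ operator $\Gamma$ with $\alpha<|\Gamma|$, and choose $n_0\in\Gamma^\alpha\setminus\Gamma^{<\alpha}$. Let $C(Z,n)$ hold iff $n_0\in Z$ or $n\in\Gamma(Z)$. If $n_0\notin Z$ then $\Gamma(Z)\not\subseteq Z$, since otherwise $Z$ would include every stage of $\Gamma$. So $C$ is a $\Pi^1_2$ rule, and ${\prec_C}\in\mathrm{SC}$ by Lemma (18).

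Let $\beta$ be the position of $n_0$ in $\prec_C$. By induction and monotonicity, for each $\gamma\le\beta$ the number in position $\gamma$ belongs to $\Gamma^\gamma$. Hence $n_0\in\Gamma^\beta$, and $\alpha\le\beta<|{\prec_C}|$.

For (b), let $d_0=r\oplus w$ belong to the scattered $\Sigma^1_2$ set $D$. Shrinking $D$, we may assume that the left half of each $d\in D$ is a well-ordering, with strict part $<_d$. We define an operator on sets $Z$ whose members are binary strings $u$ and pairs $(u,n)$, coded as numbers. Let $D(Z)$ consist of the members of $D$ that have no initial segment in $Z$. Put:

- $(u,n)\in\Gamma(Z)$ iff $(u,m)\in Z$ whenever $d\in D(Z)$, $u\subset d$ and $m<_d n$;
- $u\in\Gamma(Z)$ iff $(u,n)\in Z$ for all $n$.

This operator is monotone and $\Pi^1_2$. Let $I$ be its least fixed point. If $D(I)$ were nonempty, some string $u$ would isolate a point $d$ in it. Induction along $<_d$ would then put $(u,n)$ in $I$ for all $n$, the condition being vacuous for $n$ outside the field. So $u\in I$, contrary to $d\in D(I)$. Hence $D(I)=\emptyset$.

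Let $\beta$ be least such that some $u\subset d_0$ lies in $\Gamma^\beta$. Then $\beta<|\Gamma|\le\pi$, and every $(u,n)$ lies in $\Gamma^{<\beta}$. Let $\rho(n)<\beta$ be least with $(u,n)\in\Gamma^{\rho(n)}$. Since $d_0\in D(\Gamma^{<\rho(n)})$, the first clause shows that $m<_{d_0}n$ implies $\rho(m)<\rho(n)$. Thus $|r|\le\beta<\pi$. This proves (21).

By (21), $\pi$ is a limit ordinal. So any real $x\in L_\pi$ lies in $L_{|r|}$ for some well-ordering $r\in\mathrm{SC}$. By (6)e and Lemma (15), $x\in\mathrm{SC}$.

Conversely, let $x\in\mathrm{SC}$. Scattered sets are countable, so $x\in L_{\omega_1}$ by (6)d. By (6)e and (6)b, some well-ordering $r$ with $x\in L_{|r|}$ is $\Delta^1_2$ in $x$. Then $r\in\mathrm{SC}$ by Lemma (15), so $|r|<\pi$ and $x\in L_\pi$. ■

Theorem (9) is now proved. The argument also gives the exact counterpart of Louveau's bound for $\Pi^1_1$ sets that are both $F_\sigma$ and $G_\delta$.

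(22) COROLLARY: For each of the following properties, $\pi$ is the least ordinal $\alpha$ that has it.

(a) Every solvable problem $(\emptyset,\theta)$ with $\theta\in\mathcal L^W$ has a solution in $L_\alpha$.

(b) Every $\Pi^1_1$ set of reals that is both $F_\sigma$ and $G_\delta$ is $\Delta^0_2$ in some real of $L_\alpha$.

PROOF: By (9)b, $\pi$ has property (a). Sets that are both $F_\sigma$ and $G_\delta$ are guessable (see Kelly, 1996), so (a) implies (b) by Lemma (16).

Given $\alpha<\pi$, take $r$ as in (21)a and let $x$ be its hyperjump. Then $x\in\mathrm{SC}$ by Lemma (15). Let $P$ be the set constructed for $x$ in the proof of Lemma (11). Being guessable, $P$ is both $F_\sigma$ and $G_\delta$. If $P$ were $\Delta^0_2$ in a real of $L_\alpha$, then (6)c and (6)e would make $x$ hyperarithmetical in $r$, which is impossible. So (b), and with it (a), fails for $\alpha$. ■

## 4 Detection with deductive oracles

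It remains to compare $L_\pi$ with the power of deduction. Fix a $\Sigma^1_2$ relation $R$ such that $J(x)=\{k\mid R(x,k)\}$ is a complete $\Sigma^1_2(x)$ set for every $x$. In any $\Delta^1_2$ logic, $J(x)$ computes the consequences, over countable structures, of every theory recursive in $x$. So an application of $J$ accomplishes a full round of deduction.

Rounds may be iterated along a well-ordering $r$. Let $J^r(x)$ be the set $Y\subseteq\mathrm{field}(r)\times\omega$ whose columns satisfy $Y_n=J(x\oplus Y_{<n})$ for $n$ in the field of $r$. Here $Y_{<n}$ is the part of $Y$ in the columns that precede $n$ in $r$.

(23) THEOREM: Let $\mathcal L$ be a $\Delta^1_2$ logic, and let $r\in L_\pi$ be a well-ordering, for example a recursive one. There is $\theta\in\mathcal L^W$ such that $(\emptyset,\theta)$ is solvable but has no solution that is $\Delta^1_2$ in $\mathrm{VAL}(\mathcal L)\oplus J^r(\mathrm{VAL}(\mathcal L))$. In particular, deduction suffices neither for well-ordering logic nor for least fixed-point logic.

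Here one problem, with no background theory, defeats every oracle machine. The proof depends on the following lemma.

(24) LEMMA: If the real $x$ and the well-ordering $r$ belong to $L_\pi$, then so does $J^r(x)$.

PROOF: By Lemma (13), some $(x\oplus r)\oplus w$ belongs to a scattered $\Sigma^1_2$ set $D$. We may assume that every $d\in D$ has the form $(x_d\oplus r_d)\oplus w_d$ with $r_d$ a well-ordering. Let $J_\tau(z)=\{k\mid R_\tau(z,k)\}$, and define $J^r_\tau$ by iterating $J_\tau$ in place of $J$. Put
$$E_d=\{J_\tau^{r_d}(x_d)\mid\tau<\omega_1\}.$$
By (7), $\{Y\oplus d\mid d\in D,\ Y\in E_d\}$ is $\Sigma^1_2$. Only countably many instances of $R$ enter into $J^r(x)$, so $J^r_\tau(x)=J^r(x)$ for large $\tau$. By (14) and Lemma (13), it suffices to show that each $E_d$ is scattered.

Suppose not. As in Lemma (18), some $Y=J_\tau^{r_d}(x_d)$ is then the limit of sets $Y^k=J_{\tau_k}^{r_d}(x_d)\ne Y$ with $\tau<\tau_0\le\tau_1\le\cdots$. The sets
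$$N_k=\{n\in\mathrm{field}(r_d)\mid J_{\tau_k}(x_d\oplus Y_{<n})\ne Y_n\}$$
are nonempty and increase with $k$. So their $r_d$-least members are eventually some fixed $n$. For large $k$ we have $Y^k_{<n}=Y_{<n}$, and hence $Y^k_n=J_{\tau_k}(x_d\oplus Y_{<n})$. These are proper supersets of $Y_n$ that increase with $k$. They cannot converge to $Y_n$, a contradiction. ■

PROOF OF THEOREM (23): The reals of $L_\pi$ are closed under joins and Turing reducibility. By Lemma (24), applied to a one-point ordering, they are closed under $J$. Since $\mathrm{VAL}(\mathcal L)$ is $\Pi^1_2$, it is recursive in $J(\emptyset)$. Hence $L_\pi$ contains $x=\mathrm{VAL}(\mathcal L)\oplus J^r(\mathrm{VAL}(\mathcal L))$, and also $J(x)$.

Choose $\theta$ for $J(x)$ by (9)a. If a solution were $\Delta^1_2$ in $x$, then $J(x)$ would be $\Delta^1_2$ in $x$, contrary to its completeness. For the last assertion, note that any partial function computed from $\mathrm{VAL}(\mathcal L)$ has a graph recursively enumerable in $x$. ■

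## 5 Background theories beyond first-order logic

When the background theory may itself use $W$, countable sets can play the part of scattered ones.

(25) LEMMA: Let $D$ be a countable $\Sigma^1_2$ set of reals. There are $B\in\mathcal L^W$ and first-order $\theta$ such that $(\{B\},\theta)$ is solvable but has no solution recursive in a member of $D$.

PROOF: As in Lemma (11), obtain a $\Pi^1_1$ set $P=\{z_d\oplus d\mid d\in D\}$. It is countable. Let $B=\theta_P\wedge\forall z\,\mathrm{std}(z)$, and let $\theta$ assert that $c$ belongs to the second Turing jump of $U$. A model of $B$ is a standard model of arithmetic in which $U$ is some $y\in P$ and $c$ is some $n\in\omega$.

List the countably many pairs $(y,n)$. Following Gold (1967), let the scientist select the first pair not contradicted by a datum of the form $U(\underline k)$, $\neg U(\underline k)$ or $c\ne\underline n$, and answer $t$ iff $n\in y''$. Every incorrect pair is eventually contradicted, so this scientist is a solution.

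Suppose a solution $\Psi$ were recursive in $d\in D$, and put $y=z_d\oplus d$. The models given by the pairs $(y,n)$, with the other symbols interpreted trivially, have environments uniformly recursive in $y$. Moreover, $n\notin y''$ iff $\Psi$ stabilizes to $f$ on the $n$th of these. So the complement of $y''$ is $\Sigma^0_2$ in $y$, which is impossible. ■

We now use Shoenfield's absoluteness theorem and the following properties of Gödel's well-ordering $<_L$ (see Jech, 2003). The set of constructible reals and the restriction of $<_L$ to it are $\Sigma^1_2$. Each constructible real has countably many predecessors, and universal quantification over them preserves $\Sigma^1_2$.

The first consequence is that the first-order restriction on $T$ in (9)b cannot be dropped.

(26) PROPOSITION: Some solvable problem $(\{B\},\theta)$, with $B\in\mathcal L^W$ and $\theta$ first-order, has no solution in $L_\pi$.

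PROOF: Let $D_0,D_1,\dots$ be the standard list of $\Sigma^1_2$ sets of reals. $D_i$ fails to be scattered iff it has a nonempty countable subset without isolated points, and this is a $\Sigma^1_2$ condition on $i$. So the following condition on $z$ is $\Sigma^1_3$: for every $i$, either $D_i$ is not scattered or all its members are recursive in $z$. Write it as $\exists w\,(z\oplus w\in G)$, where $G$ is $\Pi^1_2$.

Since scattered sets are countable, ZFC proves that $G$ is nonempty. Applying this in $L$ and using absoluteness, we find that $G$ has a constructible member. The constructible reals with no $<_L$-predecessor in $G$ therefore form a countable $\Sigma^1_2$ set that meets $G$. By Lemma (13), a member of $G$ computes every real of $L_\pi$. Now apply Lemma (25). ■

Finally we return to second-order logic $\mathcal L^2$, the subject of Proposition 50 of OSW. The next theorem and its proof are unchanged if validity is taken over structures of all cardinalities.

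(27) THEOREM:

(a) There is a machine with oracle $\mathrm{VAL}(\mathcal L^2)$ that solves every solvable problem $(T,\theta)$ with $\theta\in\mathcal L^2$ and $T$ finite and first-order.

(b) If $V=L$, then deduction suffices for $\mathcal L^2$.

(c) In a generic extension of $L$, some solvable problem of $\mathcal L^2$ with finite background theory has no ordinal-definable solution.

Hence, if ZFC is consistent, it does not decide whether deduction suffices for $\mathcal L^2$.

PROOF: The oracle decides the sentences of second-order arithmetic. Given finite $T$ and $\theta$, one can effectively write a formula of second-order arithmetic asserting that $X$ is a total solution of $(T,\theta)$. Let $M$ search for a formula that defines such an $X$, and then use the oracle to compute $X$. So $M$ solves every such problem that has an analytical solution.

For (a), repeat the proof of Lemma (12). The rule (20) is now analytical. Hence $\prec_C$, being the unique real that meets an analytical condition, is analytical. So is the solution $\Phi$.

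For (b), the $<_L$-least total solution of a solvable problem with finite background theory is analytical.

For (c), collapse $\omega_1^L$ to $\omega$ over $L$ by finite conditions. The forcing is homogeneous, so every ordinal-definable real of the extension is constructible (see Jech, 2003). In the extension the constructible reals form a countable $\Sigma^1_2$ set. Lemma (25) supplies a solvable problem with no constructible solution, and $W$ is expressible in $\mathcal L^2$. This proves (c).

Every scientist computed from $\mathrm{VAL}(\mathcal L^2)$ is definable. So in this extension deduction does not suffice for $\mathcal L^2$, and with (b) the independence follows. ■
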